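# The Price of Learning Without the Kernel Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite layer networks and quantum kernel machines share a difficulty: their kernel is an expectation, which can be sampled but usually not computed. Livni, Carmon and Globerson showed that, for the squared loss, $\tilde O(B^4T^2)$ sampled estimates give optimal regret over $T$ rounds against predictors of norm $B$. We determine the number of estimates that learning requires, up to constant factors and at every noise level. If an estimate has variance $\sigma^2$, the answer is $\Theta(Td(1+\sigma^2d))$, where $T$ is the sample complexity and $d$ is an explicit dimension that depends on the loss. This law holds for $\ell_p$ regression with $1\le p\le2$, for large margin classification, and for the SVM objective. The lower bounds for regression and classification allow adaptive, improper learners with unlimited data and free exact kernel values at test time. For the squared loss, one-bit estimates cost $\Theta(B^2T^2)$, against $\Theta(BT^{3/2})$ for exact values.

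## 1 Introduction

One way to obtain a neural architecture that can provably be trained is to fix an infinite hidden layer and learn only the output weights. An infinite layer network computes
$$x\mapsto\int\psi(x;w)f(w)\,d\mu(w),\qquad|\psi|\le1 .$$
This is a kernel predictor with $k(x,x')=\mathbb E_{w\sim\mu}[\psi(x;w)\psi(x';w)]$. The integral rarely has a closed form, but one draw of $w$ gives an unbiased estimate of it. Quantum kernels pose the same problem, since each run of a circuit returns one random bit whose mean is a kernel entry.

Livni, Carmon and Globerson (2017) proved that such estimates cost nothing in sample complexity under the squared loss. Their algorithm uses $\tilde O(B^4T^2)$ estimates, which for fixed $B$ is about the size of the kernel matrix. They asked whether the dependence on $B$ can be improved, and whether $\Omega(T^2)$ entries are needed when the kernel is exact. Behind both questions is a more basic one: how much is an exact kernel worth?

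We show that the number of kernel evaluations needed for accuracy $\epsilon$ is
$$\Theta\big(Td+\sigma^2Td^2\big),\tag{1}$$
with the following parameters.

| Problem | $T$ | $d$ | Exact values | One-bit estimates |
|---|---|---|---|---|
| Squared loss | $B^2/\epsilon^2$ | $B^2/\epsilon$ | $B^4/\epsilon^3$ | $B^6/\epsilon^4$ |
| $\ell_p$ loss, $1\le p\le2$ | $B^2/\epsilon^2$ | $B^2/\epsilon^{2/p}$ | $B^4/\epsilon^{2+2/p}$ | $B^6/\epsilon^{2+4/p}$ |
| Classification, margin $1/B$ | $B^2/\epsilon$ | $B^2$ | $B^4/\epsilon$ | $B^6/\epsilon$ |
| SVM, regularization $\lambda$ | $1/(\lambda\epsilon)$ | $1/(\lambda\epsilon)$ | $(\lambda\epsilon)^{-2}$ | $(\lambda\epsilon)^{-3}$ |

Noise is therefore free up to variance $1/d$. Above this threshold the cost grows linearly with the variance, and one-bit estimates are $d$ times more expensive than exact values. The noise term in (1) is our main contribution. It shows that the exponent $2$ of Livni et al. is optimal for their kind of estimate, and that their factor $B^4$ can be lowered to $B^2$ and no further.

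## 2 Problem Setup

Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\|\Phi(x)\|\le1$, and write $f(x)=\langle f,\Phi(x)\rangle$. For $\sigma\in[0,1]$, a *$\sigma$-oracle* $\mathcal O$ answers each call $\mathcal O(x,x')$ with a fresh random number of mean $k(x,x')$ and variance at most $\sigma^2$. A *shot* is such an answer with values in $\{-1,1\}$. Instances are accessible only through the kernel.

Fix $p\in[1,2]$. A convex loss $\ell:\mathbb R\to[0,\infty)$ is *$p$-smooth* if some choice of subgradients $\ell'$ satisfies
$$|\ell'(u)-\ell'(v)|\le2|u-v|^{p-1},\qquad\ell'(u)^2\le1+2\ell(u),\qquad\ell(0)\le1 .$$
The $\ell_p$ loss $|u-y|^p/p$ with $|y|\le1$ is $p$-smooth. The hinge loss is $1$-smooth and the logistic loss is $2$-smooth.

In the *online setting*, the learner starts round $t$ by committing to an expansion $f_t=\sum_{i<t}\alpha_i\Phi(x_i)$. An adversary who sees the entire past then chooses $x_t$ and a loss $\ell_t$. The learner pays $\ell_t(f_t(x_t))$.

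In the *statistical setting*, the learner chooses any finite sample size $n$. It sees the labels of $n$ i.i.d. examples and calls the oracle adaptively on pairs of them. Its *cost* is the worst-case expected number of calls. A test point $x$ is then drawn. The learner receives the exact *test row* $k(x,x),k(x,x_1),\dots,k(x,x_n)$ for free, and may predict any real number. Its *excess risk* is its expected loss minus $\inf_{\|f\|\le B}L(f)$, where $L$ is the risk.

The free test row strengthens our lower bounds. Our algorithms do not need it.

## 3 Main Results

We start with the online guarantee. Given $1\le B\le\sqrt T$, set
$$\epsilon=\frac B{\sqrt T},\quad\delta=\epsilon^{1/p},\quad d=\frac{B^2}{\delta^2},\quad m=\min\{d,\sigma^{-2}\},\quad q=\Big\lceil\frac{d^2}m\Big\rceil,\quad\eta=\frac\epsilon{16}.$$
Note that $1\le m\le d\le T$.

> **Algorithm 1: CORRECTED_GRADIENT**
>
> Start with an empty set $Z$ of landmarks. For $t=1,\dots,T$:
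>
> 1. Call $A_j=\mathcal O(x_j,x_t)$ for each $j\in Z$. For $i<t$, define the guess $\hat k_{it}=\sum_{j\in Z,\,j>i}c_{ij}A_j$.
> 2. Obtain $g_t$ from Algorithm 2 and set $\alpha_t=-\eta g_t$. Each *probe* requested by Algorithm 2 draws $i<t$ uniformly and returns
> $$\sum_{i'<t}\alpha_{i'}\hat k_{i't}+(t-1)\,\alpha_i\big(\mathcal O(x_i,x_t)-\hat k_{it}\big).$$
> For $t=1$ a probe returns $0$.
> 3. With probability $m/T$, add $t$ to $Z$ and set $c_{it}=\frac12(\mathcal O(x_i,x_t)-\hat k_{it})$ for every $i<t$.

> **Algorithm 2: EST_DERIVATIVE**
>
> Let $J=\lceil\log_2\delta^{2-2p}\rceil$, except that $J=0$ for the squared loss. Let $\omega_j=2^{-(J-j)(2-p)/2}$, $\pi_j=2^{-j}\omega_j$ and $\Lambda=\sum_{j=1}^J\omega_j$.
>
> Each occurrence of $D_j$ below denotes $\ell_t'$ evaluated at the mean of $q2^j$ fresh probes. Return the average of $\lceil1+12\Lambda\rceil$ independent copies of
> $$Y=D_0+\sum_{j=1}^J\frac{\chi_j}{\pi_j}(D_j-D_{j-1}),$$
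> where the $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$ are independent. Terms with $\chi_j=0$ are not evaluated.

**Theorem 1.** *For every kernel, $\sigma$-oracle and adversary using $p$-smooth losses, Algorithm 1 has the following properties.*

1. *Its regret satisfies*
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(f_t(x_t))-\min_{\|f\|\le B}\sum_{t=1}^T\ell_t(f(x_t))\Big]\le20B\sqrt T .$$
2. *For the squared loss, and for all $p<2$, it makes $O_p(Td+\sigma^2Td^2)$ calls in expectation. Other $2$-smooth losses cost an extra factor $O(\log^2(2T))$.*
3. *Any $f_t$, or the average of the $f_t$, can be estimated at a new point with $T(1+\sigma^2d)$ calls, adding at most $2\epsilon$ to the expected loss.*

The lower bounds hold for fixed, standard kernels. Call $k(x,x')=K(x\cdot x')$, defined on unit spheres of every dimension, *admissible* if
$$K(t)=\sum_{i\ge0}a_it^i,\qquad a_i\ge0,\qquad\sum_ia_i=1,\qquad a_1>0 .$$
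The linear and Gaussian kernels are admissible. So is $\frac2\pi\arcsin t$, the kernel of the network with $\psi(x;w)=\operatorname{sign}(w\cdot x)$ and Gaussian $w$. For that network, $\psi(x;w)\psi(x';w)$ is a shot. The quantum kernel $(1+t)^2/4$ of the states $(1,x)/\sqrt2$ is also admissible, and a swap test is a shot for it.

**Theorem 2.** *Fix $p\in[1,2]$ and an admissible kernel. There are $c,\epsilon_0>0$ such that, for all $B\ge1$, $\epsilon\le\epsilon_0$ and $\sigma\in[0,1]$, every learner with excess $\ell_p$ risk at most $\epsilon$ on all distributions has cost at least*
$$c\Big(\frac{B^4}{\epsilon^{2+2/p}}+\sigma^2\frac{B^6}{\epsilon^{2+4/p}}\Big).\tag{2}$$
*This holds for the oracle that averages $\lceil\sigma^{-2}\rceil$ shots, or is exact if $\sigma=0$.*

Running Algorithm 1 for $\lceil400B^2/\epsilon^2\rceil$ rounds and averaging its iterates gives a matching upper bound.

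**Corollary 1 (Statistical Setting).** *For $B\ge1$ and small $\epsilon$, the optimal cost of $\ell_p$ regression has the order (2). It is attained with $O(B^2/\epsilon^2)$ examples.*

The same law governs classification.

**Theorem 3 (Margin).** *Suppose that $y\in\{-1,1\}$ and that some $\|f^*\|\le B$ has $yf^*(x)\ge1$ almost surely. Expected classification error $\epsilon$ can be achieved at cost $O((B^4+\sigma^2B^6)/\epsilon)$. For every admissible kernel this order is necessary when $B^2\ge20/a_1$ and $\epsilon\le1/24$.*

**Theorem 4 (SVM).** *Let $F(f)=\mathbb E(1-yf(x))_++\frac\lambda2\|f\|^2$, where $\lambda,\epsilon>0$ are below an absolute constant. In the worst case over kernels, the optimal cost of finding an expansion $f$ with $\mathbb EF(f)\le\min F+\epsilon$ is $\Theta((\lambda\epsilon)^{-2}+\sigma^2(\lambda\epsilon)^{-3})$.*

Sections 5 and 6 prove Theorems 1 and 2. The lemmas are proved in Appendix A, and Theorems 3 and 4 in Appendix B.

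## 4 Related Work

The closest work is Livni et al. (2017), who treat the squared loss by gradient descent with sampled scalar products. Algorithm 1 builds on their scheme. Cesa-Bianchi et al. (2011) construct unbiased kernel gradients when the noise is in the instances.

Lower bounds for exact kernels begin with Cesa-Bianchi et al. (2015), who study algorithms that output expansion coefficients. They obtain the tight bound $\epsilon^{-4}$ for the absolute loss and leave gaps for the squared and hinge losses. Fernández et al. (2019) give tight bounds for approximating ridge coefficients. Our proofs of the term $Td$ adapt the block matrices of these papers, adding hidden types to defeat improper learners.

Several upper bounds at $\sigma=0$ are known. Cotter et al. (2012) count the evaluations used by the Perceptron and by stochastic gradient methods. Nyström methods use $\tilde O(T^{3/2})$ entries for well-specified i.i.d. least squares (Rudi et al., 2015). Online versions have guarantees that depend on the spectrum (Jézéquel et al., 2019).

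Estimated kernels have been studied mainly in quantum machine learning. For $M$ examples, Gentinetta et al. (2024) solve the dual SVM with $O(M^{4.67})$ shots at fixed accuracy, under an assumption on the data. For Pegasos at fixed regularization they obtain objective error $\epsilon$ with $O(\min\{M^2\epsilon^{-3},\epsilon^{-5}\})$ shots, under a robustness assumption supported by experiments. Theorem 4 gives $O(\epsilon^{-3})$ unconditionally. Anai et al. (2026) prove generalization on separable data with $O(M^4\log M)$ shots. Shastry et al. (2022) bound the shots needed for prediction, and Xu et al. (2026) and Miroszewski (2026) allocate training shots adaptively. We know of no earlier matching minimax bounds for learning from estimated entries.

Random feature methods evaluate one feature on many points (Rahimi and Recht, 2007; Rudi and Rosasco, 2017). That is a different form of access, and our lower bounds do not cover it.

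We use several known tools. Algorithm 2 is a randomized multilevel Monte Carlo estimator (Giles, 2008; Rhee and Glynn, 2015). Nyström approximations appear as control variates in Evans and Nair (2020). The lower bound of Theorem 3 resembles those for finding a rare biased coin (Jamieson et al., 2016). The upper bound of Theorem 4 uses Pegasos (Shalev-Shwartz et al., 2011) with the averaging of Lacoste-Julien et al. (2012).

## 5 Algorithm

Online gradient descent needs one number per round, the derivative of $\ell_t$ at $u_t=\sum_{i<t}\alpha_ik(x_i,x_t)$. Estimating this sum from random terms introduces variance from two sources: the oracle and the choice of term.

The guesses $\hat k_{it}$ reduce the second source. Each past example $i$ runs its own gradient descent on the landmark rounds, in order to learn the function $k(x_i,\cdot)$. This function has norm at most one, so $m$ landmarks bring the mean squared error down to $O(1/m)$, provided $m\sigma^2\le1$. A probe then samples only the error of the guesses.

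A nonlinear derivative also turns variance into bias. Algorithm 2 attains the bias of a very accurate estimate of $u_t$ while paying for such an estimate only rarely. No projection or shrinkage is needed, because the second moments of the gradients bound themselves.

### 5.1 Analysis

Let $\mathcal F_i$ be the history through round $i$, and put $e_{it}=(k(x_i,x_t)-\hat k_{it})^2+\sigma^2$.

**Lemma 1.** *For every $i$, we have $\mathbb E[\sum_{t>i}e_{it}\mid\mathcal F_i]\le4T/m$.*

**Lemma 2.** *Suppose the probes are i.i.d. with mean $u$ and variance at most $Wq\delta^{4-2p}$. Then Algorithm 2 uses $O(q(1+\Lambda)^2)$ probes in expectation. Its output $g$ satisfies, for all $v$,*
$$\mathbb Eg^2\le14+4\ell(u)+12W,\qquad\ell(u)-\ell(v)\le(\mathbb Eg)(u-v)+2\epsilon(1+W).$$

**Proof of Theorem 1.** Condition on everything through step 1 of round $t$. The probes are then i.i.d., with mean $u_t$ and variance at most $T\sum_{i<t}\alpha_i^2e_{it}$. So Lemma 2 applies with
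$$W_t=\frac{T}{q\delta^{4-2p}}\sum_{i<t}\alpha_i^2e_{it}.$$
Let $\bar g_t$ be the conditional mean of $g_t$. Put $G=\sum_t\mathbb Eg_t^2$ and $S=\sum_t\mathbb E\ell_t(u_t)$. Both are finite, by induction on $t$ using the two lemmas and $\ell_t(u)=O(1+u^2)$.

The coefficient $\alpha_i$ is $\mathcal F_i$-measurable, and $mq\delta^{4-2p}\ge d^2\delta^{4-2p}=\epsilon^2T^2$. Lemma 1 therefore gives
$$\sum_t\mathbb EW_t\le\frac{4T^2\eta^2G}{mq\delta^{4-2p}}\le\frac G{64}.\tag{3}$$

Expanding $\|f_{t+1}-f\|^2$ and summing shows that, for every $f$,
$$\sum_tg_t(u_t-f(x_t))\le\frac{\|f\|^2}{2\eta}+\frac\eta2\sum_tg_t^2 .$$
The vectors $(g_t-\bar g_t)\Phi(x_t)$ are martingale differences, so their sum has expected norm at most $\sqrt G$. Also $\mathbb E(g_t-\bar g_t)u_t=0$. Together with Lemma 2 and (3), this yields, for every radius $R\ge0$,
$$S-\mathbb E\min_{\|f\|\le R}\sum_t\ell_t(f(x_t))\le\frac{8R^2}\epsilon+R\sqrt G+2\epsilon T+\frac{\epsilon G}{16}.\tag{4}$$

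Taking $R=0$ gives $S\le3T+G/16$. Lemma 2 and (3) give $G\le14T+4S+3G/16$. Hence $G\le47T$. Substituting this and $R=B$ into (4) proves the first claim.

Steps 1 and 3 make at most $2m\le2d$ calls per round in expectation. Moreover $q\le2(d+\sigma^2d^2)$. Finally, $\Lambda$ is $0$ for the squared loss, $O_p(1)$ for $p<2$, and $O(\log(2T))$ otherwise. This proves the second claim.

For the third claim, average $\max\{1,\lceil\sigma^2d\rceil\}$ calls for each term of the expansion. Since $\mathbb E\sum_i\alpha_i^2=\eta^2G\le B^2$, the error $\xi$ is conditionally centered and has $\mathbb E\xi^2\le\delta^2$. Now use $\ell(u+\xi)\le\ell(u)+\ell'(u)\xi+2|\xi|^p$. ∎

## 6 Lower Bounds

An exact value can simulate any number of shots, and one call to the oracle of Theorem 2 uses at most $2\sigma^{-2}$ shots. It therefore suffices to prove the first term of (2) for exact values, and the second term, with $\sigma=1$, for shots.

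Below, $N$ is the learner's cost and $a=a_1$. The letter $d$ now denotes an integer of the same order as in Section 1.

### 6.1 Preparations

A linear function $x\mapsto w\cdot x$ has kernel norm at most $\|w\|/\sqrt a$. On $[-\frac12,\frac12]$ we have $|K'|\le1$ and $|K|\le1-a/2$. Bounding the Kullback–Leibler divergence by $\chi^2$, shots with means $K(t)$ and $K(t')$ therefore satisfy
$$\mathrm{KL}\le\frac{(K(t)-K(t'))^2}{1-K(t')^2}\le\frac2a(t-t')^2\qquad\text{for }|t|,|t'|\le\tfrac12.\tag{5}$$

We specify examples by vectors $z$ with $\|z\|^2\le\frac12$. The actual instance is $x=(z,\sqrt{1-\|z\|^2}\,e_\iota)$, where the tag $\iota$ is independent and uniform on a large finite set. As this set grows, all $n+1$ tags are distinct with probability $1-o(1)$. Conditioning on that event raises the cost by at most a factor $1+o(1)$ and the excess risk by $o(1)$. Our arguments leave room for this. We thus assume that distinct examples have kernel value $K(z\cdot z')$. Diagonal entries equal $1$.

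For $\delta\in(0,1]$, put $\tau=\delta^{p-1}/2$. Each example has a sign $s$ that generates its label. If $p>1$, an independent fair coin chooses between $y=s$ and $y=0$. If $p=1$, then $y=\delta s$. The *gain* of a prediction $u$ is the loss of $0$ minus the loss of $u$. Write $\Gamma_\beta(u)$ for the expected gain when $\mathbb Es=\beta$. It is affine in $\beta$, and $\Gamma_{-\beta}(-u)=\Gamma_\beta(u)$.

**Lemma 3.** *There are $r\ge1$ and $c_0,c_1\in(0,1]$, depending only on $p$, such that:*

*(a) $\Gamma_\beta(u)\le\delta^p|\beta/\tau|^r$ for all $\beta$ and $u$.*

*(b) If $\mathbb E[sU]\ge\tau/2$ and $\mathbb EU^2\le4$, then predicting $c_0\delta U$ has expected gain at least $c_1\delta^p$.*

*(c) $\Gamma_\tau$ has a maximizer $u^*$ with $|u^*|\le\delta$.*

From now on, choose $\delta$ so that $c_1\delta^p=8\epsilon$.

### 6.2 Proof of Theorem 2: the noise term

We use two Gaussian classes with means $\pm\mu$ and a common non-spherical covariance $\Sigma$. The test row reveals $\mu\cdot z$, but a good prediction requires $\mu^\top\Sigma^{-1}z$. Moving $\mu$ orthogonally to the test point changes the second quantity and leaves the test row intact. It changes a typical training entry by only $O(\tau d^{-3/2})$.

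**Construction.** Let $\kappa\in(0,1]$ be a small constant. The constants $c,C$ below depend only on $p$, and not on $\kappa$. Put
$$d=\lfloor a\kappa^2B^2/(64\delta^2)\rfloor,\qquad\nu=\tau/\sqrt d .$$
We split vectors of $\mathbb R^{2d}$ into two halves. Given $\theta\in\mathbb R^{2d}$, draw a uniform sign $s$ and $\xi\sim N(0,I_{2d})$, and set
$$X=(\xi_1+s\kappa\nu\theta_1,\ \xi_2+s\nu\theta_2),\qquad z=\frac{(X_1,\kappa X_2)}{8\sqrt d}=\frac{(\xi_1,\kappa\xi_2)}{8\sqrt d}+s\frac{\kappa\tau}{8d}\,\theta.\tag{6}$$
For $\|\theta\|\le3\sqrt d$, let $P_\theta$ be this distribution with $\xi$ replaced by $0$ whenever $\|\xi\|>2\sqrt d$. Under $P_\theta$ we have $\|z\|\le\frac12$.

Once $\kappa$ is fixed, $e^{-cd}$ tends to zero faster than any power of $\delta$. By decreasing $\epsilon_0$ we may therefore assume that $d$ is large, and that each term $Ce^{-cd}$ below is negligible compared with $\epsilon$ and $\kappa\tau$.

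**A successful learner has a large gain.** Suppose also that $\|\theta_2\|\ge\sqrt d/2$, and let $U=\theta_2\cdot X_2/\|\theta_2\|$. Under $P_\theta$,
$$\mathbb E[sU]=\nu\|\theta_2\|\ge\tau/2,\qquad\mathbb EU^2\le1+9\tau^2\le4 .$$
The predictor $c_0\delta U$ is linear in $z$, with kernel norm at most $8\delta\sqrt d/(\kappa\sqrt a)\le B$. By Lemma 3(b) it gains at least $8\epsilon$. A successful learner thus gains at least $7\epsilon$. We may clip its predictions to $[-1,1]$, so that all gains are bounded.

Now draw $\theta\sim N(0,I_{2d})$ and draw the test pair $(X,s)$ from (6) without truncation. If $\|\theta\|\le3\sqrt d$ and $\|X\|\le\frac32\sqrt d$, let $\hat u$ be the prediction of the learner trained on $P_\theta$. Otherwise let $\hat u=0$. By Gaussian norm concentration, outside an event of probability $Ce^{-cd}$ all the norm conditions above hold and the test point needs no truncation. Hence $\hat u$ has expected gain at least $6\epsilon$.

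**Few shots give a small gain.** Let $\hat\beta=\mathbb E[s\mid\hat u]$. The key estimate is the following.

**Lemma 4.** *If $N\le a\kappa^2d^3/\tau^2$, then $\mathbb E|\hat\beta|\le C\kappa\tau$.*

We also need a crude bound on higher moments. Given $(\theta,X)$, the prediction $\hat u$ is independent of $s$. So $\hat\beta$ is a conditional expectation of
$$\mathbb E[s\mid\theta,X]=\tanh(\kappa\nu\,\theta_1\cdot X_1+\nu\,\theta_2\cdot X_2).$$
Given $(\theta,s)$, the argument of $\tanh$ is Gaussian. Its variance and the absolute value of its mean are both at most $\tau^2\|\theta\|^2/d$. Jensen's inequality then gives $\mathbb E|\hat\beta/\tau|^{2r-1}\le C$.

Under the hypothesis of Lemma 4, Lemma 3(a) and Cauchy–Schwarz bound the expected gain by
$$\mathbb E\,\Gamma_{\hat\beta}(\hat u)\le\delta^p\big(\mathbb E|\hat\beta/\tau|\big)^{1/2}\big(\mathbb E|\hat\beta/\tau|^{2r-1}\big)^{1/2}\le C\sqrt\kappa\,\delta^p .$$
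For a small enough constant $\kappa$, this is less than $6\epsilon=\frac34c_1\delta^p$. A successful learner therefore has
$$N>a\kappa^2d^3/\tau^2=\Omega(B^6\epsilon^{-2-4/p}).\qquad∎$$

### 6.3 Proof of Theorem 2: the exact term

**Lemma 5.** *Suppose each example has a block $j$, uniform on $[d]$ and independent of its label, and that vectors from different blocks are orthogonal. Call an example exposed if it is queried together with another example of its block. With the exact oracle, the expected number of exposed examples is at most $4N/d$.*

Let $d=\lfloor aB^2/(20\delta^2)\rfloor$ and draw $\theta$ uniformly from $\{-1,1\}^d$. An example has a uniform block $j$, an independent uniform sign $s$, and a type $b\in\{0,1\}$ with
$$\Pr(b=0\mid j,s)=\tfrac12(1+\tau s\theta_j).$$
Its vector is $z=\frac12(e_j+be_j')$, where all the $e_j,e_j'$ are orthonormal. Then $b$ is uniform given $j$, and $\mathbb E[s\mid j,b]=\tau\theta_j(1-2b)$.

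The Bayes predictor is $u^*\theta_j(1-2b)=w\cdot z$, where $w=2u^*\sum_j\theta_j(e_j-2e_j')$. By Lemma 3(c), $\|w\|^2\le20d\delta^2\le aB^2$, so it lies in the comparison class. By Lemma 3(b) with $U=1$, its gain $\Gamma^*$ is at least $8\epsilon$.

Consider a *record* consisting of the learner's coins, all blocks, signs and labels, and the type of each example at the moment it is exposed. The record determines every oracle answer. Together with the block of a test point of type $0$, it also determines that point's row.

Compare the laws of the record before and after flipping $\theta_j$. In the chain rule for KL, each exposed example of block $j$ contributes $\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2$, and nothing else contributes. By Lemma 5, the divergence averaged over $j$ and $\theta$ is at most $12\tau^2N/d^2$. If $N\le d^2/(24\tau^2)$, Pinsker's inequality bounds the average total variation distance by $\frac12$.

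At a test point of type $0$, the two possible excess risks $\Gamma^*-\Gamma_{\pm\tau}(u)$ are nonnegative. They sum to at least $2\Gamma^*$, because $\Gamma_0\le0$. Their expected values therefore average at least $\Gamma^*(1-\mathrm{TV})$. Type $0$ has probability $\frac12$, so the overall excess risk is at least $\Gamma^*/4\ge2\epsilon$. A successful learner thus has
$$N>d^2/(24\tau^2)=\Omega(B^4\epsilon^{-2-2/p}).\qquad∎$$

## 7 Discussion

Estimates can replace exact kernel values without any increase in the order of the sample size, but they multiply the number of evaluations by $1+\sigma^2d$. For the squared loss and fixed $B$, a quadratic number of evaluations is necessary with shots and unnecessary with exact values.

The noise term is present even for a single prediction. Suppose the learner receives the test row *before* training and never makes more than $N$ calls. The end of the proof of Lemma 4 shows that the second term of (2) still holds, divided by $\log(2n)$. We do not know whether the first term survives in that model.

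Our bounds count oracle calls rather than arithmetic operations, and the hard distributions are high dimensional. The lower bound in Theorem 4 concerns kernel expansions, as the SVM objective requires. Any general improvement on (1) must use more than separate estimates of entries, for example by evaluating one random feature on many points or by querying a quantum circuit coherently.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Fix $i$, condition on $\mathcal F_i$, and put $\rho=m/T$. At the start of round $t>i$, let
$$r_t=\Phi(x_i)-\sum_{j\in Z,\,j>i}c_{ij}\Phi(x_j),\qquad S_t=\sum_{j\in Z,\,j>i}c_{ij}^2 .$$
Initially $\|r_{i+1}\|\le1$ and $S_{i+1}=0$. Let $\beta_t=\langle r_t,\Phi(x_t)\rangle$ and $b_t=\beta_t^2+\sigma^2(1+S_t)$.

Write $\mathbb E_t$ for expectation given the past and $x_t$. The difference $k(x_i,x_t)-\hat k_{it}$ has conditional mean $\beta_t$ and variance at most $\sigma^2S_t$. Hence $\mathbb E_te_{it}\le b_t$. If $t$ becomes a landmark, then $c_{it}$ has mean $\beta_t/2$ and second moment at most $b_t/4$. Therefore
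$$\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2-\rho\beta_t^2+\rho b_t/4,\qquad\mathbb E_tS_{t+1}\le S_t+\rho b_t/4 .$$

By induction, $A=\rho\sum_{t>i}\mathbb Eb_t$ is finite. Summing the two recursions gives $\rho\sum_t\mathbb E\beta_t^2\le1+A/4$ and $\mathbb ES_t\le A/4$. Since $m\sigma^2\le1$,
$$A\le(1+A/4)+m\sigma^2(1+A/4)\le2+A/2 .$$
So $A\le4$, and $\sum_{t>i}\mathbb Ee_{it}\le4/\rho$. ∎

### A.2 Proof of Lemma 2

One copy of $Y$ uses $q(1+\frac32\Lambda)$ probes in expectation, which gives the cost.

Let $h_j=(\delta^{4-2p}2^{-j})^{p-1}\le1$. Smoothness and Jensen's inequality give
$$\mathbb E(D_j-\ell'(u))^2\le4(1+W)h_j .$$
Since $h_{j-1}\le2h_j$, it follows that $\mathbb E(D_j-D_{j-1})^2\le24(1+W)h_j$. For $1\le j\le J$, the choice of $J$ gives
$$2^jh_j=(2^j\delta^{2p-2})^{2-p}\le2\omega_j^2 .$$
The terms of $Y$ are independent, so $\operatorname{Var}Y\le(1+W)(4+48\Lambda)$. Hence $\operatorname{Var}g\le4(1+W)$.

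The sum defining $Y$ telescopes in expectation, so $\mathbb Eg=\mathbb ED_J$. Thus $(\mathbb Eg)^2\le2\ell'(u)^2+8(1+W)$. Using $\ell'(u)^2\le1+2\ell(u)$ proves the first inequality.

For a centered $\xi$, convexity gives $\ell(u+\xi)-\ell(v)\le\ell'(u+\xi)(u+\xi-v)$. Take expectations, apply Jensen's inequality on the left, and subtract $\mathbb E[\ell'(u)\xi]=0$ on the right. We obtain
$$\ell(u)-\ell(v)\le\mathbb E[\ell'(u+\xi)](u-v)+2\,\mathbb E|\xi|^p.\tag{7}$$
The error at level $J$ has $\mathbb E\xi^2\le W\delta^2$, so $\mathbb E|\xi|^p\le\epsilon(1+W)$. This proves the second inequality. For the squared loss, where $J=0$, it holds because $\mathbb Eg=\ell'(u)$ exactly. ∎

### A.3 Proof of Lemma 3

For $p>1$, convexity and smoothness give $0\le|1-su|^p/p-1/p+su\le2|u|^p$. Hence
$$\tfrac12\beta u-\tfrac32|u|^p\le\Gamma_\beta(u)\le\tfrac12\big(\beta u-|u|^p/p\big).$$
Let $r=p/(p-1)$. Young's inequality bounds the right side by $|\beta|^r$, and $\tau^r\le\delta^p$. This proves (a). The right side is negative for $|u|>\delta$, because $p\tau\le\delta^{p-1}$. This proves (c). The gain in (b) is at least $\delta^p(c_0/8-\frac32(2c_0)^p)$, and the bracket is positive for small $c_0$.

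For $p=1$, clipping $u$ to $[-\delta,\delta]$ cannot decrease the gain, and on that interval $\Gamma_\beta(u)=\beta u$. This proves (a), with $r=1$, and (c). The gain equals $su-2(su-\delta)_+\ge su-u^2/(2\delta)$. So (b) holds with $c_0=1/16$ and $c_1=1/128$. ∎

### A.4 Proof of Lemma 4

Throughout, $X,s,z$ refer to the test point and $z_i$ to training example $i$. Put $\nu_1=\kappa\nu$ and $\nu_2=\nu$. After averaging over $\theta$, the vector $X$ is independent of $s$. Given $(X,s)$, the halves of $\theta$ are independent, with
$$\theta_l\sim N\Big(\frac{s\nu_l}{1+\nu_l^2}X_l,\ \frac{I_d}{1+\nu_l^2}\Big).\tag{8}$$

Let $\mathcal E_1$ be the event that $\|X_1\|^2\ge d/2$ and $\|X\|\le\frac32\sqrt d$. On this event define
$$v=\frac\nu{1+\nu^2}\Big(-\kappa\frac{\|X_2\|^2}{\|X_1\|^2}X_1,\ X_2\Big),\qquad\vartheta=\theta-sv .$$
Then $v\cdot z=0$. Also $\|X_2\|^2/\|X_1\|^2\le4$, so $\|v\|\le6\tau\le3$.

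Let $\mathcal E_2=\mathcal E_1\cap\{\|\vartheta\|\le2\sqrt d\}$. Its complement has probability at most $Ce^{-cd}$. On $\mathcal E_2$, both $\vartheta+v$ and $\vartheta-v$ have norm at most $3\sqrt d$.

Define a record in three stages:

1. It always contains $X$.
2. On $\mathcal E_1$, it also contains $\vartheta$.
3. On $\mathcal E_2$, it also contains the noise vectors, signs and labels of the training examples, the learner's coins, and the outcomes of its shots.

By (6), the test row depends on $\theta$ only through $\theta\cdot z=\vartheta\cdot z$. So on $\mathcal E_2$ the record determines $\hat u$. With $\beta=\mathbb E[s\mid\text{record}]$, we get
$$\mathbb E|\hat\beta|=\mathbb E[s\operatorname{sign}\hat\beta]\le\mathbb E|\beta|+Ce^{-cd}.$$

The laws $Q_\pm$ of the record given $s=\pm1$ have densities $1\pm\beta$ with respect to their average. Hence
$$\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+)=\mathbb E\Big[2\beta\log\frac{1+\beta}{1-\beta}\Big]\ge4\,\mathbb E\beta^2 .$$
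It remains to bound the left side by $C\kappa^2\tau^2$. We apply the chain rule to the three stages.

The first stage contributes nothing. For the second, (8) shows that, given $X$, the law of $\vartheta_2$ does not depend on $s$. The mean of $\vartheta_1$ is $s$ times a vector of norm at most $5\kappa\nu\|X_1\|\le8\kappa\tau$, and its covariance is at least $I_d/2$. So this stage contributes at most $C\kappa^2\tau^2$.

In the third stage only the shots contribute. Flipping $s$ while keeping $\vartheta$ fixed moves each $z_i$ by $\pm h$, where $h=\kappa\tau v/(4d)$. The inner product $z_i\cdot z_{i'}$ changes by at most $|h\cdot z_i|+|h\cdot z_{i'}|+\|h\|^2$. Put
$$H_i=(X_1\cdot z_{i,1})^2+(X_2\cdot z_{i,2})^2 .$$
Then $(h\cdot z_i)^2\le2\tau^4H_i/d^3$ and $\|h\|^4\le\tau^4/d^3$. By (5), a shot on a pair $i\ne i'$ contributes at most
$$\frac{C\tau^4}{ad^3}(1+H_i+H_{i'}).\tag{9}$$
Shots on the diagonal contribute nothing.

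To bound the expected sum of (9), enlarge $\mathcal E_2$ to the event $\|\theta\|\le3\sqrt d$. Given $\theta$, $s$, the training sample and the entire training run, $X$ is a standard Gaussian plus a vector of norm at most $3\tau$. Every $H_i$ therefore has conditional mean at most $C$. The shots contribute at most $CN\tau^4/(ad^3)\le C\kappa^2\tau^2$, as required.

If the test row is available during training, the first two stages and the training variables still determine it, so the chain rule and (9) remain valid. The chosen pairs may now depend on $X$. We then use the Gaussian maximal inequality $\mathbb E\max_iH_i\le C\log(2n)$. The lemma follows for learners that never exceed $a\kappa^2d^3/(\tau^2\log(2n))$ shots. ∎

### A.5 Proof of Lemma 5

Fix an example $i$. Condition on the learner's coins, all labels and all other examples. The block of $i$ is still uniform. Until $i$ is exposed, each call involving it returns $K(0)$, or $1$ on the diagonal. So there is a fixed ordered list of $R\le d$ distinct blocks against which $i$ is tested until a match occurs.

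The example is exposed with probability $R/d$. The $l$-th block on the list is reached with probability $1-(l-1)/d$. The expected number of calls involving $i$ is therefore at least $R/2$. Summing over $i$ proves the lemma, since each call involves at most two examples. ∎

## Appendix B. Classification

### B.1 Proof of Theorem 3

**Upper bound.** Let $M=\lceil10B^2\rceil$, $T=\lceil4M/\epsilon\rceil$ and $R=\lceil\log_2(2T/M)\rceil$. We run a Perceptron for $T$ rounds. An update adds $y_t\Phi(x_t)$ to $f$, and $f$ is reset to $0$ after every $M$ updates. An unbiased estimate of $u=y_tf(x_t)$ with variance at most $v\le1$ then costs at most $C_0/v$ calls, where $C_0=M+\sigma^2M^2$.

Put $h_0=1$ and $h_l=3-1/l$ for $l\ge1$. Each round runs stages $l=1,\dots,R$. Stage $l$ draws a fresh estimate with variance at most $1/(16l^6)$, and *passes* if the estimate is at most $h_l$. The round ends at the first failure, and we update if all stages pass. Chebyshev's inequality gives three facts:

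- If $u\le h_{l-1}$, stage $l$ fails with probability at most $1/(16l^2)$.
- If $u\ge h_{l+1}$, it passes with probability at most $1/4$.
- If $u\ge4$, it passes with probability at most $1/(16(u-3)^2)$.

Let $S$ be the sum of $2(u-4)_+$ over all updates. The third fact gives $\mathbb ES\le2T\cdot16^{-R}\le M$.

An update raises $\|f\|^2$ by at most $9+2(u-4)_+$, and raises $\langle f,f^*\rangle$ by at least $1$. Just before a reset, $\|f\|^2\ge M^2/B^2\ge10M$. Each completed run of $M$ updates therefore contributes at least $M$ to $S$. So in expectation there is at most one reset, and there are at most $2M$ updates.

By the first fact, a round with $u\le1$ updates with probability at least $\frac12$. A uniformly chosen iterate thus has $\Pr(yf(x)\le1)\le4M/T\le\epsilon$. Without the free test row, one estimate of variance $\epsilon$ gives error at most $2\epsilon$.

To bound the cost, let $l^*$ be the least $l\ge0$ with $h_l\ge u$, or $\infty$ if there is none. By the second fact, a stage $l\le l^*$ is reached with probability at most $4^{2-l}$. These stages cost $O(C_0)$ per round in expectation. By the first fact, a round that reaches stage $l^*+1$ updates with probability at least $\frac12$. There are at most $4M$ such rounds in expectation, and each costs at most $16R^7C_0$. Since $MR^7=O(T)$, the total cost is $O(TC_0)$.

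**Lower bound.** We use the conventions of Section 6. Let $d=\lfloor aB^2/20\rfloor$ and $\rho=24\epsilon$, and draw $\theta$ uniformly from $\{-1,0,1\}^d$. An example has a uniform block $j$, a uniform label $y$, and a flag that is set with probability $\rho$, all independent. It is *bare* if it is flagged and $y=\theta_j$. Set
$$z=\tfrac12e_j\ \text{ if it is bare},\qquad z=\tfrac12(e_j+yu_j)\ \text{ otherwise}.$$
For exact values take $u_j=e_j'$ and $\bar u=\sum_je_j'$. For shots take $u_j=e_0/\sqrt d$ and $\bar u=\sqrt d\,e_0$. In both cases $w=2\sum_j\theta_je_j+4\bar u$ satisfies $yw\cdot z\ge1$ and $\|w\|^2\le20d\le aB^2$.

Let the record consist of the coins, blocks, labels and oracle answers. It determines the row of a bare test point in any given block. Fix the other coordinates of $\theta$, and let $Q_0,Q_+,Q_-$ be the laws of the record for the three values of $\theta_j$. Under $Q_0$, the run is independent of the flags in block $j$. Conditioning on $\theta_j=0$ multiplies the expectation of any nonnegative quantity by at most $3$.

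With exact values, couple the runs by using the same coins, blocks, labels and flags. They agree unless the run with $\theta_j=0$ exposes a flagged example of block $j$. By Lemma 5, the average of $\mathrm{TV}(Q_0,Q_\pm)$ over $j$ and the other coordinates is at most $12\rho N/d^2$.

With shots, condition on the flags. Only pairs containing a flagged example of block $j$ are affected, and their inner product moves by at most $1/(4d)$. On average, the run with $\theta_j=0$ makes at most $6\rho N/d$ such calls. By (5), the average of $\mathrm{KL}(Q_0\|Q_\pm)$ is at most $\rho N/(ad^3)$.

Suppose $N\le d^2/(48\rho)$ in the first case, or $N\le ad^3/(8\rho)$ in the second. Then the average of $\mathrm{TV}(Q_+,Q_-)$ is at most $\frac12$. Each sign of $\theta_j$ has prior probability $\frac13$, and given that sign a bare point of block $j$ has probability $\rho/(2d)$. The error is therefore at least $\frac\rho6\cdot\frac12=2\epsilon$. This gives the bounds $\Omega(B^4/\epsilon)$ and $\Omega(B^6/\epsilon)$. ∎

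### B.2 Proof of Theorem 4

**Upper bound.** Let $T=\lceil1/(\lambda\epsilon)\rceil$ and $f_1=0$. In round $t$, let $g_t$ be a subgradient of the hinge loss at an unbiased estimate of $f_t(x_t)$ with variance at most $\epsilon^2$. Set
$$f_{t+1}=f_t-\frac{2}{\lambda(t+1)}\big(\lambda f_t+g_t\Phi(x_t)\big)=-\frac2{\lambda t(t+1)}\sum_{i\le t}i\,g_i\Phi(x_i).$$
Then $\|f_t\|\le1/\lambda$, and the squared coefficients of $f_t$ sum to at most $4/(\lambda^2t)$. The estimate therefore costs at most $t+4\sigma^2T^2$ calls, and the total is $O(T^2+\sigma^2T^3)$.

Let $f^*$ minimize $F$, and put $\Delta_t=\mathbb E\|f_t-f^*\|^2$. Expanding $\Delta_{t+1}$ and applying (7) with $p=1$ gives
$$\mathbb EF(f_t)-F(f^*)\le\frac{\lambda(t-1)}4\Delta_t-\frac{\lambda(t+1)}4\Delta_{t+1}+\frac4{\lambda(t+1)}+2\epsilon .$$
Multiply by $t$ and sum. The average of the $f_t$ with weights proportional to $t$ has expected error at most $8/(\lambda T)+2\epsilon\le10\epsilon$. Rescaling $\epsilon$ gives the claim.

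**Lower bound.** We reduce from regression with the absolute loss, whose risk we denote by $L$. From a regression example $(x,y)$, create a classification example as follows:

- With probability $\frac1{13}$, use the feature vector $\frac12(s\Phi(x),-sy,1)$ with a uniform sign $s$, and the label $+1$.
- With probability $\frac6{13}$ each, use $\frac12(0,1,0)$ or $\frac12(0,0,1)$, with a label that is $+1$ with probability $\frac23$.

One call to the old oracle simulates a call to a $\sigma$-oracle for the new kernel.

Write a predictor as $2(f,b_1,b_2)$, and let $E=|b_1-1|+|b_2-1|$. Examples of the first kind have hinge risk at least $L(f)/2-E$. The other two have risk at least $\frac23+\frac13|b_l-1|$ for $l=1,2$. Also $b_1^2+b_2^2\ge2-2E$. For $\lambda\le1/52$ we obtain
$$F\big(2(f,b_1,b_2)\big)\ge\frac8{13}+4\lambda+\frac{L(f)}{26}+2\lambda\|f\|^2,$$
with equality when $b_1=b_2=1$.

An $\epsilon$-optimal expansion for $F$ thus yields an expansion $f$ whose excess absolute risk, against the ball of radius $B=\sqrt{\epsilon/\lambda}$, is at most $26\epsilon+52\lambda B^2=78\epsilon$. If $B\ge1$, apply Theorem 2 with $p=1$. If $B<1$, multiply the labels by $B$ and apply it with radius $1$ and accuracy $78\sqrt{\lambda\epsilon}$. In either case $B^2/\epsilon^2=1/(\lambda\epsilon)$, which gives the stated bound. ∎
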